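# Drawing from an Empty Urn using Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed hypergeometric distributions of Jacobs and Stein let one take more balls from an urn than there are in it. This paper asks which colour comes next, given that all the real balls have been drawn. For every urn the answer is an ordinary distribution, without negative probabilities. This follows from an exact formula that describes all overdraws as multinomial draws with random complex weights. In a large urn, a colour with an absolute majority takes all the probability. Three colours without a majority share it like the angles of the triangle whose sides are their frequencies. Many small colours share it like the squares of their counts, each increased by one. For generic frequencies, the probabilities of later balls converge to derivatives of a Mahler measure. These limits are all nonnegative precisely when there is an absolute majority.

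## 1 Introduction

Suppose that an urn holds $L$ coloured balls and that we draw them one by one, without replacement. We can ask for the colour of:

1. one of the first $L$ balls;
2. ball number $L+1$;
3. ball number $L+1$, *given* that the first $L$ balls were exactly those in the urn.

The first question is classical. Jacobs and Stein [4] gave a meaning to the second, via negative probabilities, and both have the same answer: the colour frequencies of the urn. The third question seems not to have been asked. It may look like the second, since its condition has probability one. But an event of signed probability zero can have parts of nonzero probability, and the answer turns out to be quite different.

Finite exchangeable sequences are known to be signed mixtures of independent ones, see *e.g.* [8, 5], and [1] for a reformulation in the language of quantum theory. The mixture is not unique. The choice in [4] uses dual Bernstein polynomials, so that the overdraw probabilities form the matrices of least squares degree reduction in computer graphics. Explicit expansions and recurrences for these polynomials are available [6, 10]. For two colours, the answer to our third question coincides with the blending weights of Eck [3], which are visibly positive. For more colours we know of no earlier positivity result or large-urn limit. An operational meaning of overdraws and an explanation of their signs are left open in [4].

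Here is our answer, in notation that is introduced below. For an urn $\upsilon$, sample $r,r'$ independently from the Dirichlet distribution $\mathit{Dir}(\upsilon+\mathbf 1)$. Give colour $i$ a vector $A_i$ in the complex plane, with length $\sqrt{r_ir_i'}$ and a uniformly random direction. Then
$$
\text{the next ball has colour } i \text{ with probability } \Pr\Big(|A_i|>\Big|\sum_{j\ne i}A_j\Big|\Big). \tag{1}
$$
More generally, all later balls behave as independent draws with the complex 'probabilities' $A_i/\sum_jA_j$, averaged as a principal value.

The objects that appear for large urns are known from other subjects. Planar walks with random directions were analysed by Kluyver [9], and their link with the angles of a triangle is used by Bernardi [2]. The same angles are edge probabilities of the honeycomb dimer model [7], whose Kasteleyn operator can be viewed as multiplication by a linear form [12]. Derivatives of the Mahler measure, or Ronkin function, of a linear form are studied in [13, 11]. What is new here is that these objects govern overdrawing.

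The paper provides:

1. an exact random phase formula for all signed hypergeometric probabilities (Theorem 6);
2. positivity of the first extra ball, with the operational description (1) and its limits (Theorem 7);
3. the large-urn limit of overdraws by any fixed number of balls, for generic frequencies (Theorem 8);
4. a characterisation of the generic frequencies for which the later balls have nonnegative limiting probabilities (Theorem 11).

## 2 Multisets and distributions

We largely follow the notation of [4]. The set of colours is $\boldsymbol n=\{0,\dots,n-1\}$, with $n\ge2$. A multiset $\varphi=\sum_i\varphi(i)|i\rangle$ has size $\|\varphi\|=\sum_i\varphi(i)$, and $\mathcal M[K](\boldsymbol n)$ contains the multisets of size $K$. We put $\mathbf 1=\sum_i1|i\rangle$. For $x\in\mathbb C^n$ and $a\in\mathbb Z^n$ we write $\Sigma x=\sum_ix_i$ and $x^a=\prod_ix_i^{a_i}$. Further,
$$
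\varphi!=\prod_i\varphi(i)!,\qquad c(\varphi)=\frac{\|\varphi\|!}{\varphi!},\qquad \mathfrak m_\varphi(x)=c(\varphi)\,x^\varphi .
$$

The measure $dr$ on the simplex $\Delta^n=\{r\in\mathbb R^n_{\ge0}\mid\Sigma r=1\}$ is normalised so that $dx=s^{n-1}\,ds\,dr$ for $x=sr$. For an urn $\upsilon$ of size $L$, the distribution $\mathit{Dir}(\upsilon+\mathbf 1)$ has density $(L+n-1)!\,r^\upsilon/\upsilon!$. We use its standard construction from the gamma densities
$$g_m(x)=x^me^{-x}/m!.$$
If the $G_i$ are independent with densities $g_{\upsilon(i)}$, then $G/\Sigma G$ has distribution $\mathit{Dir}(\upsilon+\mathbf 1)$ and is independent of $\Sigma G$.

The dual multinomial $\mathfrak d_\upsilon$ is the unique polynomial function on $\Delta^n$ of degree at most $L$ with $\int\mathfrak m_\varphi\mathfrak d_\upsilon\,dr=\delta_{\varphi,\upsilon}$ for all $\varphi$ of size $L$. The signed hypergeometric distribution of [4] is
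$$
\mathit{shg}[K](\upsilon)=\sum_{\varphi\in\mathcal M[K](\boldsymbol n)}\Big(\int_{\Delta^n}\mathfrak m_\varphi\,\mathfrak d_\upsilon\,dr\Big)\,\big|\varphi\big\rangle .
$$
For $K\le L$ it is the ordinary hypergeometric distribution $\mathit{hg}[K](\upsilon)$. Throughout, $L$ is the size of the urn $\upsilon$.

## 3 The next balls

Independent draws, mixed over $\mathfrak d_\upsilon$, form a signed exchangeable sequence of colours. Its first $L$ members form the multiset $\upsilon$ with probability $\int\mathfrak m_\upsilon\mathfrak d_\upsilon\,dr=1$. Updating with this observation gives the signed density $\mathfrak m_\upsilon\mathfrak d_\upsilon$.

**Definition 1.** The signed distribution of the *next $k$ balls* from the emptied urn $\upsilon$ is
$$
\mathit{nxt}[k](\upsilon)=\sum_{\psi\in\mathcal M[k](\boldsymbol n)}\Big(\int_{\Delta^n}\mathfrak m_\psi\,\mathfrak m_\upsilon\,\mathfrak d_\upsilon\,dr\Big)\,\big|\psi\big\rangle .
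$$
We regard $\mathit{nxt}[1](\upsilon)$ as a signed distribution on colours.

Comparing multinomial coefficients gives
$$
\mathit{nxt}[k](\upsilon)(\psi)=\mathit{hg}[k](\upsilon+\psi)(\psi)\cdot\mathit{shg}[L+k](\upsilon)(\upsilon+\psi). \tag{2}
$$

For instance, take two colours and $\upsilon=1|0\rangle$. Then $\mathfrak d_\upsilon=6r_0-2$ and $\mathit{nxt}[1](\upsilon)=\frac56|0\rangle+\frac16|1\rangle$. Adding $\gamma(6r_0^2-6r_0+1)$ to $\mathfrak d_\upsilon$ does not affect ordinary draws, but it turns $\frac56$ into $\frac56+\frac{\gamma}{30}$, which can be any real number. So positivity of the next ball depends on the choice of mixture.

## 4 Dual bases

We need a description of $\mathfrak d_\upsilon$ in which the colours are separated. Let $\ell_m(x)=(-1)^me^xg_m^{(m)}(x)$. Up to sign this is the Laguerre polynomial of degree $m$. For $f,m\in\mathbb N$ and $\lambda\ge0$, put
$$
h_{f,m}(\lambda)=\int_0^\infty x^fe^{-\lambda x}\,\ell_m(x)e^{-x}\,dx=\int_0^\infty\partial_x^m\big(x^fe^{-\lambda x}\big)\,g_m(x)\,dx. \tag{3}
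$$
The integrals agree by partial integration, since $g_m$ vanishes to order $m$ at $0$. Leibniz' rule in the second integral gives, with $t=\lambda/(1+\lambda)$,
$$
h_{f,m}(\lambda)=f!\,(1-t)^{f+1}Q_{f,m}(t),\qquad Q_{f,m}(t)=\sum_{j=0}^m\binom mj\binom{f+j}{m}(-t)^j. \tag{4}
$$

**Proposition 2.**

1. The dual multinomials are given by
$$\mathfrak d_\upsilon(r)=\frac1{L!}\int_0^\infty s^{L+n-1}e^{-s}\prod_i\ell_{\upsilon(i)}(sr_i)\,ds.$$
2. If $\|\varphi\|=L+k$ with $k\ge1$, then, with absolute convergence,
$$\int_{\Delta^n}r^\varphi\,\mathfrak d_\upsilon\,dr=\frac1{L!\,(k-1)!}\int_0^\infty\lambda^{k-1}\prod_ih_{\varphi(i),\upsilon(i)}(\lambda)\,d\lambda.$$
3. For such $\varphi$,
$$\mathit{shg}[L+k](\upsilon)(\varphi)=\frac{(L+k)!}{L!\,(k-1)!}\int_0^1t^{k-1}(1-t)^{L+n-1}\prod_iQ_{\varphi(i),\upsilon(i)}(t)\,dt.$$

**Proof.** 1. The right-hand side $D(r)$ is a polynomial of degree at most $L$. For $\|\varphi\|=L+k$ with $k\ge0$, the substitution $x=sr$ gives
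$$
\int_{\Delta^n}r^\varphi D\,dr=\frac1{L!}\int_{\mathbb R^n_{\ge0}}\frac{x^\varphi}{(\Sigma x)^k}\prod_i\ell_{\upsilon(i)}(x_i)e^{-x_i}\,dx. \tag{5}
$$
For $k=0$ this is $\frac{\varphi!}{L!}\prod_i\binom{\varphi(i)}{\upsilon(i)}$ by (4). Since the sizes agree, it equals $\delta_{\varphi,\upsilon}/c(\varphi)$. Hence $D=\mathfrak d_\upsilon$.

2. Insert $(\Sigma x)^{-k}=\frac1{(k-1)!}\int_0^\infty\lambda^{k-1}e^{-\lambda\Sigma x}d\lambda$ in (5). Fubini's theorem applies because $x^\varphi(\Sigma x)^{-k}\le(\Sigma x)^L$.

3. Use (4) and $\lambda^{k-1}d\lambda=t^{k-1}(1-t)^{-k-1}dt$ in the previous item. ◀

## 5 Random phases

We write $\mathbb T^n$ for the torus of vectors $z\in\mathbb C^n$ with all $|z_i|=1$, and $dz$ for its uniform distribution.

**Definition 3.** For an urn $\upsilon$, take independent $r,r'\sim\mathit{Dir}(\upsilon+\mathbf 1)$ and an independent uniform $z\in\mathbb T^n$. Put
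$$A_i=\sqrt{r_ir_i'}\;z_i,\qquad S=\Sigma A,\qquad R=A/S.$$
Thus $R$ is a random complex vector with $\Sigma R=1$. The *principal value* of a random variable $Y$ is
$$\operatorname{pv}\mathbb E[Y]=\lim_{\varepsilon\downarrow0}\mathbb E\big[Y\cdot 1_{|S|>\varepsilon}\big].$$

Such limits are controlled by the following standard fact. A proof is included in Appendix B.

**Lemma 4.** Let $V$ be a compact manifold without boundary, with a smooth probability density. Let $S\colon V\to\mathbb C$ be smooth, with $0$ as regular value, and let $k\ge1$. For smooth $F\colon V\to\mathbb C$, put $T(\varepsilon)=\int_{|S|>\varepsilon}FS^{-k}$. Then $T(0)=\lim_{\varepsilon\downarrow0}T(\varepsilon)$ exists, and
$$|T(0)|\le C\|F\|_{C^k},\qquad|T(\varepsilon)-T(0)|\le C\min(1,\varepsilon^2)\,\|F\|_{C^k}.$$
The constant $C$ does not depend on $F$ or $\varepsilon$. If $S$ depends smoothly on a parameter, $C$ can be chosen locally uniformly. Moreover, $1/|S|$ is integrable.

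To apply the lemma, let $V$ be the product of two unit spheres in $\mathbb C^n$, with its uniform distribution. For $(\xi,\eta)\in V$ put $r_i=|\xi_i|^2$, $r_i'=|\eta_i|^2$ and $A_i=\xi_i\eta_i$. The distribution in Definition 3 arises from the density $b_\upsilon^2|A^\upsilon|^2$ on $V$, where $b_\upsilon=\frac{(L+n-1)!}{(n-1)!\,\upsilon!}$. So if $\upsilon+a$ is a multiset and $\Sigma a=k\ge1$, then
$$
\mathbb E\big[R^a\cdot1_{|S|>\varepsilon}\big]=\int_{|S|>\varepsilon}b_\upsilon^2\,A^{\upsilon+a}\,\bar A^{\upsilon}\,S^{-k}. \tag{6}
$$
At a zero of $S=\sum_i\xi_i\eta_i$, the vector $(u\bar\eta,0)$ is tangent to $V$ for each $u\in\mathbb C$, and $dS$ maps it to $u$. Hence $0$ is a regular value and $\operatorname{pv}\mathbb E[R^a]$ exists.

The link with the previous section is a calculation for a single colour.

**Lemma 5.** Let $W=\sqrt{GG'}\,z$, where $G,G'$ have density $g_m$, the phase $z\in\mathbb T$ is uniform, and all three are independent. For $f\in\mathbb N$ and $\zeta\in\mathbb C\setminus\{0\}$,
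$$\mathbb E\big[W^{f-m}e^{\zeta\bar W-\bar\zeta W}\big]=\frac{\zeta^{f-m}}{m!}\,h_{f,m}(|\zeta|^2).$$

**Proof.** The exponential has modulus one, and $\mathbb E|W|^{f-m}$ is finite. Let $w$ be a centred circular complex Gaussian with $\mathbb E|w|^2=x$, so that $\mathbb E\,e^{uw+v\bar w}=e^{xuv}$. Given $G=x$, the variable $W$ has density $|w|^{2m}/(m!\,x^m)$ with respect to the law of $w$. Therefore, for $v\neq0$,
$$
\begin{aligned}
\mathbb E\big[W^{f-m}e^{uW+v\bar W}\,\big|\,G=x\big]
&=\frac{\partial_v^m\partial_u^f\,e^{xuv}}{m!\,x^m}
=\frac{\partial_v^m\big((xv)^fe^{uxv}\big)}{m!\,x^m}\\
&=\frac{v^{f-m}}{m!}\,\partial_x^m\big(x^fe^{uxv}\big).
\end{aligned}
$$
The last step uses that $x^{-m}\partial_v^m$ and $v^{-m}\partial_x^m$ agree on functions of the product $xv$. Now take $u=-\bar\zeta$ and $v=\zeta$, integrate against $g_m(x)$, and use (3). ◀

We come to the central result.

**Theorem 6.** For each urn $\upsilon$ and each polynomial $P$,
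$$\int_{\Delta^n}P\,\mathfrak d_\upsilon\,dr=\operatorname{pv}\mathbb E\left[\frac{P(R)}{\mathfrak m_\upsilon(R)}\right].$$
In particular, for draws of all sizes,
$$\mathit{shg}[K](\upsilon)(\varphi)=\operatorname{pv}\mathbb E\left[\frac{\mathfrak m_\varphi(R)}{\mathfrak m_\upsilon(R)}\right]\qquad\text{and}\qquad\mathit{nxt}[k](\upsilon)(\psi)=\operatorname{pv}\mathbb E\big[\mathfrak m_\psi(R)\big].$$

**Proof.** Neither side changes when $P(x)$ is multiplied by $\Sigma x$. By linearity we may thus assume $P(x)=x^\varphi$, with $\|\varphi\|=L+k$ and $k\ge1$. Put $a=\varphi-\upsilon$.

For $\varepsilon>0$ consider the bounded function
$$\kappa_\varepsilon(w)=\frac1{\pi(k-1)!}\int_{\mathbb C}\frac{\bar\zeta^{\,k}}{|\zeta|^2}\,e^{-\varepsilon|\zeta|^2}e^{\zeta\bar w-\bar\zeta w}\,d^2\zeta.$$
Expand $e^{\zeta\bar w}e^{-\bar\zeta w}$ and integrate termwise. Only the terms with $(\zeta\bar w)^{j+k}(\bar\zeta w)^j$ survive, so
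$$
\kappa_\varepsilon(w)=\frac{w^{-k}}{(k-1)!}\sum_{j\ge0}\frac{(-1)^j\,(|w|^2/\varepsilon)^{j+k}}{j!\,(j+k)}=w^{-k}\Pr\big(\varepsilon X<|w|^2\big), \tag{7}
$$
where $X$ has density $g_{k-1}$.

Take independent $W_i=\sqrt{G_iG_i'}\,z_i$ as in Lemma 5, with $m=\upsilon(i)$. We compute the limit of $I_\varepsilon=\mathbb E[W^a\kappa_\varepsilon(\Sigma W)]$ in two ways.

First, by Fubini's theorem, independence and Lemma 5,
$$I_\varepsilon=\frac1{\upsilon!\,(k-1)!}\int_0^\infty\lambda^{k-1}e^{-\varepsilon\lambda}\prod_ih_{\varphi(i),\upsilon(i)}(\lambda)\,d\lambda.$$
By Proposition 2(2) this tends to $c(\upsilon)\int r^\varphi\,\mathfrak d_\upsilon\,dr$.

Second, $W=\sigma A$, where $\sigma=\sqrt{\Sigma G\cdot\Sigma G'}$ is independent of $A$. Write $T(\varepsilon)$ for the expression (6), and take $X$ independent of the other variables. Then (7) gives $I_\varepsilon=\mathbb E\,T(\sqrt{\varepsilon X}/\sigma)$. By Lemma 4 and bounded convergence this tends to $\operatorname{pv}\mathbb E[R^a]$. Dividing both limits by $c(\upsilon)$ gives the claim. ◀

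An ordinary Bayesian who starts from the uniform prior and observes $\upsilon$ predicts with the weights $G_i/\Sigma G$. Theorem 6 says that the emptied urn does the same, with $G_i$ replaced by $\sqrt{G_iG_i'}\,z_i$. The underlying randomness is ordinary, and all negative values come from the phases.

## 6 The first extra ball

For step lengths $\rho\in\mathbb R^n_{\ge0}$ and uniform $z\in\mathbb T^n$, define
$$\mathit{win}(\rho)(i)=\Pr\Big(\Big|\sum_{j\ne i}\rho_jz_j\Big|<\rho_i\Big).$$

**Theorem 7.**

1. For every urn, $\mathit{nxt}[1](\upsilon)$ is an ordinary distribution with full support, namely
$$\mathit{nxt}[1](\upsilon)(i)=\Pr\big(|A_i|>|S-A_i|\big)=\mathbb E\big[\mathit{win}(\sqrt{rr'})(i)\big].$$
2. Let $L\to\infty$ and $\upsilon/L\to p\in\Delta^n$, where $p$ is not of the form $\frac12|i\rangle+\frac12|j\rangle$ with $i\ne j$. Then $\mathit{nxt}[1](\upsilon)\to\mathit{win}(p)$. If $p_i>\frac12$, this limit is $1|i\rangle$.
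3. Put $y_i=(\upsilon(i)+1)^2$. As $\max_jy_j/\Sigma y\to0$,
$$\mathit{nxt}[1](\upsilon)(i)=\big(1+o(1)\big)\,\frac{y_i}{\Sigma y},$$
uniformly in the number of colours, the urn and the colour $i$.

**Proof.** We first exclude ties. Suppose that $\rho\neq0$ and that $\rho$ does not consist of two equal nonzero entries and otherwise zeros. Then $|\sum_{j\ne i}\rho_jz_j|=\rho_i$ has probability zero. This is clear if the sum has at most one nonzero term. Otherwise, write it as $\rho_lz_l+U$ with $\rho_l>0$. Almost surely $U\ne0$, and then at most two values of $z_l$ give equality.

1. The variable $R_i$ is integrable, by the last part of Lemma 4. So Theorem 6 gives $\mathit{nxt}[1](\upsilon)(i)=\mathbb E[R_i]$. We integrate over $z_i$ first. By Cauchy's formula,
$$
\int_{\mathbb T}\frac{\rho_iz_i}{\rho_iz_i+U}\,dz_i=\begin{cases}1&\text{if }|U|<\rho_i\\0&\text{if }|U|>\rho_i.\end{cases} \tag{8}
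$$
This proves the equation. The probability is positive because $r_i$ and $r_i'$ are both close to $1$ with positive probability.

2. The coordinates of $r$ and $r'$ have means $(\upsilon(i)+1)/(L+n)$ and variances at most $1/L$. Hence $A\to(p_jz_j)_j$ in probability. Since ties have probability zero for $p$, the probabilities in the first item converge. The last claim is the triangle inequality.

3. This is a local central limit argument, see Appendix B. ◀

By (8), the numbers $\mathit{win}(\rho)(i)$ add up to one for almost all $\rho$. The first item is thus a factorisation of the signed channel $\mathit{nxt}[1]$ through ordinary channels:
$$
\mathcal M[L](\boldsymbol n)\xrightarrow{\ \langle\mathit{Dir}(\mathbf 1+-),\,\mathit{Dir}(\mathbf 1+-)\rangle\ }\Delta^n\times\Delta^n\xrightarrow{\ \sqrt{rr'}\ }\mathbb R^n_{\ge0}\xrightarrow{\ \mathit{win}\ }\boldsymbol n.
$$

## 7 Large urns

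For two or more extra balls the expectations are in general not absolutely convergent, so that limits need more care.

Call $\rho\in\mathbb R^n_{>0}$ *generic* if no signed sum $\sum_j\pm\rho_j$ vanishes. For frequencies this means that every colour occurs and that no set of colours makes up exactly one half. The map $S_\rho(z)=\sum_j\rho_jz_j$ on $\mathbb T^n$ is a submersion except where the $z_j$ are all equal up to sign. So $0$ is a regular value when $\rho$ is generic. For $a\in\mathbb Z^n$ with $\Sigma a=k\ge1$ we can then define
$$
\Psi_a(\rho)=\lim_{\varepsilon\downarrow0}\int_{|S_\rho|>\varepsilon}\frac{\rho^az^a}{S_\rho^k}\,dz=\lim_{\varepsilon\downarrow0}\int_{\mathbb T^n}\frac{\rho^az^a\,\bar S_\rho^{\,k}}{(|S_\rho|^2+\varepsilon)^k}\,dz. \tag{9}
$$
If $T(\varepsilon)$ is the first integral, then the second is $\mathbb E\,T(\sqrt{\varepsilon X})$, where now $\Pr(X<u)=(u/(1+u))^k$. By Lemma 4 the two limits exist, agree, and are locally uniform in $\rho$. In particular $\Psi_a$ is continuous on the generic vectors.

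**Theorem 8.** Let $L\to\infty$ and $\upsilon/L\to p$, with $p$ generic. Fix $k\ge1$. For each $a\in\mathbb Z^n$ with $\Sigma a=k$ and each multiset $\psi$ of size $k$,
$$\mathit{shg}[L+k](\upsilon)(\upsilon+a)\to p^{-a}\,\Psi_a(p)\qquad\text{and}\qquad\mathit{nxt}[k](\upsilon)(\psi)\to c(\psi)\,\Psi_\psi(p).$$

The first limit is a principal value Fourier coefficient of $(\sum_jp_jz_j)^{-k}$.

**Proof.** We have $c(\upsilon+a)/c(\upsilon)\to p^{-a}$. By Theorem 6 it therefore suffices to show that $\operatorname{pv}\mathbb E[R^a]\to\Psi_a(p)$.

Fix a compact neighbourhood of $p$ consisting of generic vectors. Choose $\delta>0$ and a smooth function $\chi(r,r')$ with values in $[0,1]$, with two properties. It equals $1$ when both $r$ and $r'$ are within distance $\delta$ of $p$, in the maximum norm. And on its support $\sqrt{rr'}$ lies in the chosen neighbourhood. Uniform convergence in (9) gives
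$$\operatorname{pv}\mathbb E[\chi R^a]=\mathbb E\big[\chi\,\Psi_a(\sqrt{rr'})\big].$$
This tends to $\Psi_a(p)$, since $r,r'\to p$ in probability.

By (6) and Lemma 4, the remaining part satisfies
$$\big|\operatorname{pv}\mathbb E[(1-\chi)R^a]\big|\le C\,\|F\|_{C^k},\qquad F=(1-\chi)\,b_\upsilon^2\,A^{\upsilon+a}\bar A^\upsilon,$$
where $C$ does not depend on $\upsilon$. Put $d=k+\max_i|a_i|$ and $\upsilon'=\upsilon-d\cdot\mathbf 1$. For large $L$ this is a multiset, of size $L'=L-nd$.

Each derivative of order at most $k$ of the monomial $A^{\upsilon+a}\bar A^\upsilon$, in the variables $\xi,\bar\xi,\eta,\bar\eta$, is bounded on $V$ by $(L+k)^k\,r^{\upsilon'}(r')^{\upsilon'}$. Also $b_\upsilon\le(L+n)^{nd+n}c(\upsilon')$. Hence
$$\|F\|_{C^k}\le L^{O(1)}\cdot\sup\,\mathfrak m_{\upsilon'}(r)\,\mathfrak m_{\upsilon'}(r'),$$
where the supremum is over pairs in which $r$ or $r'$ has distance at least $\delta$ from $p$. Both factors are multinomial probabilities, so at most $1$. For large $L$, one of $r,r'$ has distance at least $\delta/2$ from $\upsilon'/L'$. Its factor is at most $e^{-L'\delta^2/2}$, by Hoeffding's inequality. Thus $\|F\|_{C^k}\to0$. ◀

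The limits for the next balls all come from one function,
$$M(y)=\int_{\mathbb T^n}\log\Big|\sum_j\sqrt{y_j}\,z_j\Big|^2dz.$$
This is twice the logarithmic Mahler measure of the linear form with coefficients $\sqrt{y_j}$. It is finite, by Jensen's formula. We collect the properties that we need; compare [13, 11].

**Proposition 9.** The function $M$ is smooth where $\rho=\sqrt y$ is generic. At such points:

1. for each multiset $\psi$ of size $k\ge1$,
$$\Psi_\psi(\rho)=\frac{(-1)^{k-1}}{(k-1)!}\,y^\psi\,\partial^\psi M(y);$$
2. the function $H=\partial_i(y_i\,\partial_iM)$ does not depend on $i$, and $H(y)>0$ if $\max_j\rho_j<\frac12\Sigma\rho$.

**Proof.** Let $M_\varepsilon(y)$ be the average of $\log(|\Sigma w|^2+\varepsilon)$ over $w=(\rho_jz_j)_j$. It decreases to $M(y)$ as $\varepsilon\downarrow0$. Angular derivatives average to zero. So under averaging, both $w_j\partial_{w_j}$ and $\bar w_j\partial_{\bar w_j}$ become $\frac12\rho_j\partial_{\rho_j}=y_j\partial_{y_j}$. Consequently $w^\psi\partial_w^\psi$ becomes $y^\psi\partial_y^\psi$, and $\partial_{w_i}\partial_{\bar w_i}$ becomes $\partial_{y_i}y_i\partial_{y_i}$. This gives
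$$y^\psi\partial^\psi M_\varepsilon=(-1)^{k-1}(k-1)!\int\frac{\rho^\psi z^\psi\,\bar S_\rho^{\,k}}{(|S_\rho|^2+\varepsilon)^k}\,dz$$
and
$$\partial_i(y_i\partial_iM_\varepsilon)=\int\frac{\varepsilon}{(|S_\rho|^2+\varepsilon)^2}\,dz.$$
By (9), all derivatives of $M_\varepsilon$ converge locally uniformly. This proves smoothness, the first item, and the independence of $i$.

If $\max_j\rho_j<\frac12\Sigma\rho$, there is a closed planar polygon with sides $\rho_j$, so $S_\rho$ has a zero. It is a submersion there. Hence $\{|S_\rho|^2\le\varepsilon\}$ has measure at least $\gamma\varepsilon$ for some $\gamma>0$ and all small $\varepsilon$. The last integral is then at least $\gamma/4$. ◀

**Corollary 10.** Let $n=3$, $L\to\infty$ and $\upsilon/L\to p$, with all $p_i<\frac12$. Let $\theta_i$ be the angle opposite $p_i$ in the triangle with sides $p_0,p_1,p_2$. Then:

1. $\mathit{nxt}[1](\upsilon)\to\frac{\theta_0}\pi|0\rangle+\frac{\theta_1}\pi|1\rangle+\frac{\theta_2}\pi|2\rangle$;
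2. $\mathit{nxt}[2](\upsilon)\big(1|0\rangle+1|1\rangle\big)\to\frac1\pi\cot\theta_2$, which is negative precisely when $\theta_2$ is obtuse;
3. for $\Sigma a=1$,
$$\mathit{shg}[L+1](\upsilon)(\upsilon+a)\to\int_{\mathbb T^3}\frac{z^a}{p_0z_0+p_1z_1+p_2z_2}\,dz.$$

**Proof.** The vector $p$ is generic.

1. By the cosine rule, $|p_1z_1+p_2z_2|<p_0$ holds when the angle between $z_1$ and $-z_2$ is less than $\theta_0$. So $\mathit{win}(p)(0)=\theta_0/\pi$, as in [2], and Theorem 7(2) applies.

2. By (8) and Proposition 9 we have $y_0\partial_0M=\theta_0/\pi$, with $\theta_0$ regarded as a function of the side lengths $\sqrt{y_j}$. By Theorem 8 the limit is therefore $-2y_1\partial_{y_1}\theta_0/\pi=-p_1\partial_{p_1}\theta_0/\pi$. Differentiating the cosine rule gives $p_1\partial_{p_1}\cos\theta_0=p_0\cos\theta_2/p_2$. With the sine rule this yields $p_1\partial_{p_1}\theta_0=-\cot\theta_2$.

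3. This is Theorem 8 for $k=1$. ◀

The second item shows that Theorem 7(1) does not extend to two balls. The integral in the third item is the inverse Kasteleyn matrix of the honeycomb lattice with edge weights $p_0,p_1,p_2$, see [7, §6.1]. Thus overdrawing a large three-colour urn by one ball produces the kernel whose minors describe random lozenge tilings.

We finally determine when negative probabilities for the next balls disappear in the limit.

**Theorem 11.** Let $L\to\infty$ and $\upsilon/L\to p$, with $p$ generic.

1. Suppose that one colour, say $0$, has $p_0>\frac12$. Then for each $k\ge1$, the distribution $\mathit{nxt}[k](\upsilon)$ tends to the point distribution at $k|0\rangle$. Moreover, $\mathit{shg}[L+k](\upsilon)(\upsilon+a)$ tends to zero unless $a=(k+j)|0\rangle-\beta$, for a multiset $\beta$ of size $j\ge0$ without colour $0$. In that case the limit is
$$(-1)^j\binom{k+j-1}{j}\frac{\mathfrak m_\beta(p)}{p_0^{k+j}}.$$
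2. Suppose that all $p_i<\frac12$. Then there are $k$ and $\psi$ for which $\mathit{nxt}[k](\upsilon)(\psi)$ has a strictly negative limit.

In the first case, the sign of an overdraw is thus the parity of the number of minority balls that it leaves in the urn.

**Proof.** 1. On $\mathbb T^n$ there is a uniformly convergent expansion
$$S_p^{-k}=\sum_{j\ge0}(-1)^j\binom{k+j-1}{j}(p_0z_0)^{-k-j}\Big(\sum_{i\ne0}p_iz_i\Big)^j.$$
Read off its Fourier coefficients and apply Theorem 8. The only multiset among the resulting vectors $a$ is $k|0\rangle$, for which $\Psi_a(p)=1$.

2. Assume that $\Psi_\psi(p)\ge0$ for all multisets $\psi$. With $\Psi_{\mathbf 0}=1$, we have $\sum_i\Psi_{\psi+1|i\rangle}=\Psi_\psi$ by (9). So there is an ordinary infinite exchangeable sequence in which each initial word with colour counts $\psi$ has probability $\Psi_\psi(p)$. De Finetti's theorem gives a probability measure $\mu$ on $\Delta^n$ with $\Psi_\psi(p)=\int s^\psi d\mu(s)$. Put
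$$\widetilde M(y)=\int\log\Big(\sum_is_iy_i/p_i^2\Big)\,d\mu(s).$$
This function is real analytic on $\mathbb R^n_{>0}$. By Proposition 9(1), it has the same derivatives of positive order as $M$ at the point $y^*=(p_i^2)_i$.

By Proposition 9(2), the analytic functions $H_i=\partial_i(y_i\partial_i\widetilde M)$ then all have the same Taylor series at $y^*$. Hence they coincide on $\mathbb R^n_{>0}$, and they are positive at $y^*$. Explicitly,
$$y_iH_i(y)=\int u_i(1-u_i)\,d\mu,\qquad\text{where}\quad u_i=\frac{s_iy_i/p_i^2}{\sum_ls_ly_l/p_l^2}.$$

Fix $i\ne j$ and let $y_i\to\infty$, keeping the other coordinates as in $y^*$. Then $y_iH_i\to0$ by bounded convergence. On the set $\{s_i>0\}$ we have $u_j\to0$ and $y_iu_j\to p_i^2s_j/s_i$. Since $H_i=H_j$, Fatou's lemma gives
$$0=\lim\,y_iH_j\ \ge\ \frac{p_i^2}{p_j^2}\int_{s_i>0}\frac{s_j}{s_i}\,d\mu.$$
So $s_is_j=0$ almost surely, for all $i\ne j$. Then $\mu$ is concentrated on the vertices of $\Delta^n$, and $H_i=0$. This contradicts $H_i(y^*)>0$. Hence some $\Psi_\psi(p)$ is negative, and Theorem 8 completes the proof. ◀

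## 8 Conclusions and further work

The first ball from an emptied urn has an ordinary distribution, obtained from two Dirichlet samples and a planar random walk. The same construction, read with complex weights, gives every overdraw probability. For large urns it leads to the angles of a triangle, the honeycomb dimer kernel and Mahler measures.

Theorems 8 and 11 assume generic frequencies. We have not determined how later balls behave when a set of colours makes up exactly half of the urn. Also, the proof of Theorem 11(2) gives no bound on the number of balls needed before a negative probability appears.

# Appendix

## A Examples

**Example 12.** We compare Proposition 2 with values obtained by matrix inversion in [4], for $n=3$. The first item gives $\mathfrak d_{2|0\rangle}=12-120r_0+180r_0^2$, which agrees on the simplex with the polynomial found there. For the urn $\mathbf 1$, the third item gives
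$$\mathit{shg}[4](\mathbf 1)\big(4|0\rangle\big)=4\int_0^1(1-t)^5(4-5t)\,t^2\,dt=\tfrac1{18},$$
$$\mathit{shg}[4](\mathbf 1)\big(\mathbf 1+1|0\rangle\big)=4\int_0^1(1-t)^5(2-3t)(1-2t)^2\,dt=\tfrac23.$$
These are the values $\frac7{126}$ and $\frac{84}{126}$ of [4].

**Example 13.** Equation (2) and Proposition 2(3) give exact distributions for the next ball, such as
$$\mathit{nxt}[1]\big(2|0\rangle+1|1\rangle+1|2\rangle\big)=\tfrac{1319}{2310}|0\rangle+\tfrac{991}{4620}|1\rangle+\tfrac{991}{4620}|2\rangle.$$
For large urns with proportions $2:3:4$, Corollary 10 gives a limit of approximately $0.161|0\rangle+0.259|1\rangle+0.580|2\rangle$. This triangle is obtuse. The probability that the next two balls have colours $0$ and $1$, in either order, tends to $-1/(\pi\sqrt{15})$.

## B Missing proofs

**Proof** (of Lemma 4). Cover $V$ by finitely many open sets of two kinds. On those of the first kind, $|S|$ is bounded away from zero. On those of the second kind, the real and imaginary parts of $S$ are two of the coordinates of a chart. After shrinking, the same sets work for nearby parameter values, with uniform bounds on the derivatives of the charts. By a partition of unity we may assume that $F$ is supported in one of these sets.

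In the first case $T$ is bounded by a multiple of $\sup|F|$ and is constant for small $\varepsilon$, so the claims hold.

In the second case, integrating out the other coordinates gives
$$T(\varepsilon)=\int_{\varepsilon<|u|<B}f(u)\,u^{-k}\,d^2u,$$
with $B$ fixed and $\|f\|_{C^k}\le C\|F\|_{C^k}$. For $i+j<k$, the function $u^i\bar u^ju^{-k}$ has mean zero on each circle around $0$. So we may subtract from $f$ its Taylor polynomial of degree $k-1$ at $0$. The integrand is then bounded by a multiple of $\|F\|_{C^k}$, which gives the limit and both estimates. Finally, $1/|u|$ is locally integrable in the plane. ◀

**Proof** (of Theorem 7(3)). Take the independent variables $W_j$ from the proof of Theorem 6. By the first item,
$$\mathit{nxt}[1](\upsilon)(i)=\Pr\Big(\Big|\sum_{j\ne i}W_j\Big|<|W_i|\Big).$$
Put $X_j=|W_j|/\sqrt{y_j}$. Gamma moments give $\mathbb EX_j^2=1$ and $\mathbb EX_j^4\le4$. Also $\mathbb EX_j^{-1}\le\pi$: it equals $\pi$ when $\upsilon(j)=0$, and is at most $(\upsilon(j)+1)/\upsilon(j)$ otherwise.

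In terms of $\lambda=|\zeta|^2$ and the Bessel function $J_0$, the characteristic function of $W_j$ is
$$f_j(\lambda)=\mathbb E\,e^{\zeta\bar W_j-\bar\zeta W_j}=\mathbb E\,J_0\big(2X_j\sqrt{\lambda y_j}\big)=1-\lambda y_j+O(\lambda^2y_j^2),$$
with an absolute implied constant.

There is a $\gamma_0>0$ with $|J_0(u)|\le(1+\gamma_0u^2)^{-1/4}$ for all $u\ge0$. Indeed, $J_0(u)=1-u^2/4+O(u^4)$ near $0$, while $|J_0(u)|<1$ for $u>0$ and $J_0(u)=O(u^{-1/2})$ at infinity. For $u\ge0$ the function $v\mapsto(1+u/v^2)^{-1/4}$ is increasing and concave. Jensen's inequality, applied to $v=X_j^{-1}$, therefore gives an absolute $\gamma>0$ with
$$|f_j(\lambda)|\le(1+\gamma\lambda y_j)^{-1/4}.$$

Put $s=\Sigma y$ and assume that all $y_j\le s/9$. Concavity of the logarithm gives $\log(1+\gamma\tau y_j/s)\ge\frac{9y_j}{s}\log(1+\gamma\tau/9)$ for $\tau\ge0$. Hence
$$\prod_{j\ne i}|f_j(\tau/s)|\le(1+\gamma\tau/9)^{-2}. \tag{10}$$
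So Fourier inversion applies to $\sum_{j\ne i}W_j$. Integrating its density over the disc of radius $|W_i|$ gives Kluyver's formula [9], in the form
$$\frac{s}{y_i}\,\mathit{nxt}[1](\upsilon)(i)=\int_0^\infty\mathbb E\Big[X_i^2\,B\big(2X_i\sqrt{\tau y_i/s}\big)\Big]\prod_{j\ne i}f_j(\tau/s)\,d\tau.$$
Here $B(u)=2J_1(u)/u$ is the mean of a plane wave over a disc, so $|B|\le1$ and $B(u)=1+O(u^2)$.

As $\max_jy_j/s\to0$, the expectation tends to $1$ and the product tends to $e^{-\tau}$, for each $\tau$. By (10) and dominated convergence the integral tends to $1$. This holds along every sequence of urns and colours, which gives uniformity. ◀

## C The bivariate case

Take $n=2$ and $\upsilon=j|0\rangle+(L-j)|1\rangle$. The phases now drop out of Theorem 7(1), which becomes
$$\mathit{nxt}[1](\upsilon)(0)=\Pr(r_0r_0'>r_1r_1')=\Pr(r_0>r_1').$$
Take two independent samples of $L+1$ uniform points in $[0,1]$. We can realise $r_0$ as the $(j+1)$-th smallest point of the first sample, and $r_1'$ as the $(L+1-j)$-th smallest point of the second. Then $r_0>r_1'$ holds precisely when at most $j$ of the $L+1$ smallest points overall belong to the first sample. Hence
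$$\mathit{nxt}[1](\upsilon)(0)=\binom{2L+2}{L+1}^{-1}\sum_{i\le j}\binom{L+1}{i}^2.$$
These are the weights that occur in Eck's degree reduction of Bézier curves [3].

The formula also covers the two-colour tie that is excluded in Theorem 7(2). It is the distribution function of a hypergeometric variable with mean $(L+1)/2$ and variance asymptotic to $L/8$. So if $(\upsilon(0)-\upsilon(1))/\sqrt L\to x$, the central limit theorem gives $\mathit{nxt}[1](\upsilon)(0)\to\Phi(\sqrt2\,x)$, where $\Phi$ is the standard normal distribution function.
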